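\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\fa}{\operatorname{false}}

\title{Can Noisy Preferences Be Learned Efficiently at the Optimal Rate\\ on Every Comparison Graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning from noisy preferences usually assume that the data are well separated or that the pairs are sampled uniformly. We remove both assumptions. Suppose that $N$ pairs of $n$ responses are drawn from an arbitrary distribution, and that each preference is flipped with an unknown probability $\epsilon<1/2$. We give a polynomial-time algorithm whose ranking has population risk $\tilde O(n/((1-2\epsilon)^2N))$. This is minimax optimal up to logarithmic factors, and it is the square of the best polynomial-time rate we know of. We then let the learner choose which edges of an arbitrary comparison graph are labeled, and show that $O(n\log^3n)$ noiseless queries orient all but $n\log n$ edges correctly. It follows that the generalized sorting problem can be solved with $O(n\log^3 n)$ comparisons on every graph. This improves the worst-case bounds $\tilde O(n^{3/2})$ and, for $m$ edges, $\tilde O(\sqrt{nm})$, and is within a factor $O(\log^2n)$ of optimal.
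\end{abstract}

\section{Introduction}

Preference data are imperfect in two ways. Annotators make mistakes, and the pairs they see come from a collection process that is far from uniform. \citet{im2026} study the first problem for objectives such as DPO \citep{rafailov2023}, IPO \citep{azar2024} and SLiC \citep{zhao2023}. They bound the probability of misordering a fresh pair when the data form two concentrated and separated clusters, and they recommend noise-aware methods when such structure is absent. This leaves open what any method can achieve in that case.

For a finite pool of $n$ responses, the statistical answer is classical. Given $N$ comparisons flipped at rate $\epsilon$, the ranking that agrees with the most labels has risk $\tilde O(n/((1-2\epsilon)^2N))$ under every distribution of pairs \citep{massart2006}. Finding this ranking is the NP-hard feedback arc set problem. Efficient algorithms attain the same rate when pairs are uniform \citep{mao2018,graf2024}. For general distributions, the best efficient guarantee we know of is the square root of this rate, which follows from \citet{hazan2012}. For general linear classifiers, there is evidence that such a square root cannot be avoided \citep{diakonikolas2023}. We therefore ask:
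\begin{center}
\emph{\textbf{Can an efficient learner generalize optimally from noisy preferences,\\ whatever pairs are compared?}}
\end{center}

We show that it can, up to logarithmic factors. The main step uses transitivity to turn an orientation with error rate $\rho$ into a large set of comparisons with error rate about $\rho^2$. The same idea applies when feedback is requested interactively, a setting that \citet{im2026} leave for future work. Our contributions are the following.
\begin{enumerate}
\item We give a polynomial-time algorithm that attains the minimax risk, up to logarithmic factors, for every distribution of pairs and every noise rate $\epsilon<1/2$. It needs to know neither (\textbf{Theorem}~\ref{thm:offline}).
\item We show that on every comparison graph, $\tilde O(n+n^2/w)$ adaptive queries leave at most $w$ edges misoriented. For $1\le w\le n$ this is optimal in the worst case, up to logarithmic factors (\textbf{Theorem}~\ref{thm:online}).
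\item We deduce that the generalized sorting problem of \citet{huang2011} has worst-case randomized query complexity $\tilde\Theta(n)$ (\textbf{Corollary}~\ref{cor:sorting}).
\end{enumerate}

\section{Preliminaries on Preference Learning}

There are $n\ge4$ \emph{items}, each of which may be thought of as a prompt together with a response. An unknown reward $r^*:[n]\to\R$ takes distinct values. A \emph{ranking} is a bijection $[n]\to[n]$, viewed as a reward. Logarithms are natural, $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

\begin{definition}[\textbf{Preference data}]
A \emph{comparison} is an unordered pair of distinct items. An \emph{arc} $u\to v$ is the claim that $v$ is preferred to $u$. It is \emph{true} if $r^*(u)<r^*(v)$ and \emph{false} otherwise. A dataset is a list of $N$ comparisons, possibly with repetitions, each labeled by one of its two arcs.
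\end{definition}

\begin{definition}[\textbf{Population risk}]
A reward $r$ \emph{misorders} $\{u,v\}$ if $(r(u)-r(v))(r^*(u)-r^*(v))\le0$. For a distribution $\mathcal P$ on comparisons, $\risk(r)$ is the probability that $r$ misorders a draw from $\mathcal P$.
\end{definition}

This is the risk of \citet{im2026} for tabular policies. Indeed, on two responses to the same prompt, the policy $\pi\propto\pi_{\rm ref}\,e^{r/\beta}$ has implicit reward margin $r(u)-r(v)$. Since $\mathcal P$ is arbitrary, it may be supported on such pairs.

\section{How Well Can an Efficient Learner Generalize?}

\subsection{Model of Noisy Feedback}

\begin{definition}[\textbf{$\epsilon$-mislabeled data}]
Given the comparisons, the labels are independent, and each is false with probability $\epsilon\in[0,1/2)$. We call $\gamma=1-2\epsilon$ the \emph{bias} of a label.
\end{definition}

\paragraph{Standard objectives can fail.} Generalized preference optimization minimizes the average of a convex function $f$ of the reward margin \citep{tang2024}. Such objectives can be inconsistent for ranking \citep{duchi2010}, and four items show this in our model. For DPO, IPO and SLiC with $0<\epsilon<1/2$, the convex function $(1-\epsilon)f(z)+\epsilon f(-z)$ has a unique minimizer $\ell>0$. Let $r^*(1)>\dots>r^*(4)$. Give mass $\delta$ to $\{3,4\}$, and divide the rest equally among $\{1,2\}$, $\{2,3\}$ and $\{1,4\}$. As $\delta\to0$, the margins of any population minimizer on these three pairs tend to $\ell$, so $r(3)-r(4)\to-\ell$. For small $\delta$, the risk is thus at least $\delta$ even with unlimited data.

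\subsection{Analyzing Generalization via the Worst Item}

Our algorithms first propose arcs and then decide which of them to trust. It helps to give the proposed arcs bounded degree.

\begin{definition}[\textbf{Split graph}]
Take at most $nD$ arcs on distinct pairs, where $D$ is a positive integer. Divide the arcs leaving each item into as few groups of size at most $D$ as possible, and call the groups \emph{tails}. Divide the entering arcs in the same way into \emph{heads}. Each arc joins its tail to its head. This gives a simple bipartite graph with at most $2n$ tails, at most $2n$ heads and maximum degree at most $D$. Each node inherits the reward of its item.
\end{definition}

\begin{lemma}[\textbf{The worst head}]\label{lem:pivot}
In any subgraph of a split graph, let $v$ be a head of minimum reward. If a tail $u$ has a true arc to $v$, then every arc at $u$ in the subgraph is true.
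\end{lemma}
\begin{proof}
Every head $v'$ of the subgraph satisfies $r^*(u)<r^*(v)\le r^*(v')$.
\end{proof}

\paragraph{Outline.} Suppose that all degrees are about $k$, and ignore logarithms. The worst item truly loses all its comparisons. Repeatedly removing an item that appears to do so gives arcs of which a fraction $\rho\approx1/(\gamma\sqrt k)$ is false. This is the square-root rate. After a few nodes are set aside, every node of the split graph has a false fraction $O(\rho)$.

Now associate with each head the block of about $k^2$ arcs that leave its neighbors. For the worst head, Lemma~\ref{lem:pivot} says that only $O(\rho k)$ neighbors have any false arc, and each has $O(\rho k)$ of them. So this block has false fraction $O(\rho^2)$. The false fraction of any block can be measured to within $1/(\gamma k)\lesssim\rho^2$. We accept a block that looks about as good as the best one, remove it, and repeat. This accepts most arcs, and about $nk\rho^2\approx n/\gamma^2$ of them are false.

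The learner never has to identify the worst head. The remaining difficulty is that the same labels are used in many successive selections. We control this by selecting blocks at random with exponential weights.

\subsection{Generalization Guarantee}

\begin{theorem}[\textbf{Optimal generalization in polynomial time}]\label{thm:offline}
There is a randomized algorithm that maps an $\epsilon$-mislabeled dataset of size $N\ge n$ to a ranking $\hat r$. It runs in time polynomial in $N$, is given neither $\epsilon$ nor $\mathcal P$, and satisfies (a) and (b) for all $r^*$ and $\epsilon\in[0,1/2)$.
\begin{enumerate}
\item[(a)] For every fixed list of $N$ comparisons, the expected number that $\hat r$ misorders is at most $Cn\log^8N/(1-2\epsilon)^2$.
\item[(b)] If the comparisons are drawn independently from any distribution $\mathcal P$, then
\[
\E\,\risk(\hat r)\le\frac{Cn\log^8N}{(1-2\epsilon)^2N}.
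\]
\item[(c)] Conversely, for all $n,N,\epsilon$ there is a $\mathcal P$ on which every learner has, for some $r^*$, expected risk at least $c\min\{1,\ n/((1-2\epsilon)^2N)\}$.
\end{enumerate}
\end{theorem}

The algorithm and the proof are in \textbf{Appendix~\ref{app:offline}}.

\paragraph{Theoretical insight.} Part (a) bounds a number of errors, and this number barely grows with the dataset. The data contain about $\epsilon N$ false labels, yet the output misorders only $\tilde O(n/\gamma^2)$ comparisons. This holds even when no pair is compared twice.

\begin{tcolorbox}[colback=blue!5!white,title=Key takeaways of Theorem~\ref{thm:offline}]
\small
\begin{enumerate}
\item Risk $\delta$ is reached efficiently with $\tilde O(n/((1-2\epsilon)^2\delta))$ comparisons. The earlier bound has $\delta^2$ in place of $\delta$.
\item No reward gap, coverage or connectivity is needed.
\item In the worst case and up to logarithms, noise replaces $N$ by $(1-2\epsilon)^2N$, and the requirement of polynomial time costs nothing more.
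\end{enumerate}
\end{tcolorbox}

\section{Connecting the Theory to Interactive Feedback}

Now the learner is given a simple graph $G$ on the items, whose $m$ edges are the pairs that may be compared. A \emph{query} reveals the true arc of one edge. A ranking consistent with $q$ random queries misorders $\tilde O(nm/q)$ edges. We show that adaptive queries replace $m$ by $n$ in this bound.

\begin{theorem}[\textbf{Learning from few queries}]\label{thm:online}
There is a randomized polynomial-time algorithm with the following property. Given $G$ and $w\ge1$, with probability at least $1-1/n$ it makes
\[
O\!\left(n\log^3n+\frac{n^2\log^4n}{w}\right)
\]
queries and outputs an orientation of $G$ with at most $w$ false arcs.
\end{theorem}

The proof is in \textbf{Appendix~\ref{app:online}}. In \emph{generalized sorting} \citep{huang2011}, $G$ is promised to contain every pair of items that are consecutive under $r^*$, and the task is to find the exact order.

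\begin{corollary}[\textbf{Generalized sorting}]\label{cor:sorting}
On every graph, generalized sorting can be solved in randomized polynomial time with $O(n\log^3n)$ queries, with high probability.
\end{corollary}
\begin{proof}
\citet{lu2021} prove that, given an orientation of $G$ with $w$ false arcs, generalized sorting can be solved in randomized polynomial time with $O(n\log n+w)$ queries, with high probability. Apply their algorithm to the output of Theorem~\ref{thm:online} with $w=n\log n$.
\end{proof}

\paragraph{Optimality.} Sorting needs $\Omega(n\log n)$ queries already on the complete graph. The term $n^2/w$ is also necessary for $1\le w\le cn^2$. To see this, take a balanced complete bipartite graph in which every right item is preferred to every left item. On each side, form disjoint groups of $\lceil\sqrt{2w+1}\rceil$ items. For any left group and any right group, some reward reverses exactly the edges between the two. There are more than $2w$ such edges. So a learner that succeeds with probability $2/3$ on both rewards must query one of them with probability at least $1/3$ under the original reward. Summing over pairs of groups gives $\Omega(n^2/w)$ expected queries.

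\paragraph{Noisy queries.} Suppose that repeated answers are independent and that each is correct with probability at least $(1+\gamma)/2$, for a known $\gamma$. Taking majorities extends both results at the cost of a factor $O(\log n/\gamma^2)$. Here the noise may depend on the pair. In particular, this covers the $\omega$-uncertain model of \citet{im2026} when reward gaps on edges are at least $g$, with $\gamma=\tanh(g/2\omega)$.

\section{Related Works}

\paragraph{Robustness of preference optimization.} \citet{im2026} analyze finitely many training steps under a von Mises--Fisher model of the features. \citet{chowdhury2024} debias the DPO loss for flipped Bradley--Terry labels. Those results allow feature representations and assume structure in the data or the labels. Ours are tabular and distribution-free. Rankings are halfspaces over differences of basis vectors, and for general margin halfspaces with flipped labels, \citet{diakonikolas2023} prove a statistical query lower bound that is quadratic in the inverse error. Theorem~\ref{thm:offline} shows that rankings avoid this barrier.

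\paragraph{Noisy sorting.} \citet{braverman2008} treat complete tournaments at a fixed noise rate. For uniformly sampled pairs, \citet{mao2018} determine the minimax rate and approach it efficiently at constant bias, and \citet{graf2024} do so at every bias. \citet{pananjady2020} study fixed graphs, but measure error over all pairs. On arbitrary graphs, \citet{makarychev2013} find, in a semi-random model, a ranking that disagrees with at most $(1+\delta)\mathrm{OPT}+n\operatorname{polylog}n$ labels for fixed $\delta$. Since $\mathrm{OPT}$ can be of order $\epsilon N$, this does not give Theorem~\ref{thm:offline}(a). The $\tilde O(\sqrt{nN})$ regret bound of \citet{hazan2012} for online gambling gives risk $\tilde O(\sqrt{n/N}/\gamma)$ under every distribution.

\paragraph{Generalized sorting.} \citet{huang2011} sort with $\tilde O(n^{3/2})$ queries, and \citet{kuszmaul2021} with $\tilde O(\sqrt{nm})$. The latter also obtain a near-linear bound on random graphs. We know of no earlier near-linear bound for all graphs.

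\paragraph{Techniques.} Our selection rule is the exponential mechanism \citep{mcsherry2007}. Its analysis adapts the private set cover argument of \citet{gupta2010} and the principle that stability limits overfitting \citep{dwork2015}. Lemma~\ref{lem:clone} is a version of the cloning of \citet{brennan2019}. Describing a large set by a few pivots follows the graph container method \citep{kleitman1982}. We combine this with Occam's razor \citep{blumer1987} and the reweighting of \citet{clarkson1995}.

\section{Conclusion}

For a finite pool of responses, randomly flipped preferences can be learned in polynomial time at the minimax rate, up to logarithms, however the pairs are chosen. With interaction, nearly linearly many queries sort the pool on any graph that determines its order. Both results rest on Lemma~\ref{lem:pivot}, by which the comparisons of one item certify those of its neighbors.

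\textbf{Limitations and future work.} Theorem~\ref{thm:offline} needs the flip rate to be the same for all pairs. We do not know whether it extends to rates that vary arbitrarily below $\epsilon$. Our bounds scale with the number of items and do not exploit shared features. We have not optimized constants or logarithms, and we report no experiments. Whether $O(n\log n)$ queries suffice for generalized sorting is left open.

\appendix

\section{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

For an arc $a$ on a labeled pair, let $Y_a=1$ if the label is $a$ and $Y_a=-1$ otherwise. For a set $B$ of arcs, let $Y(B)=\sum_{a\in B}Y_a$, and let $\fa(B)$ be its number of false arcs. For labels of bias $\gamma$,
\begin{equation}\label{eq:mean}
\bar Y(B):=\sum_{a\in B}\E Y_a=\gamma\big(|B|-2\fa(B)\big).
\end{equation}
The \emph{$k$-core} of a graph is what remains after nodes of degree less than $k$ are repeatedly deleted. A graph on $t$ nodes with empty $k$-core has at most $kt$ edges. All arbitrary choices follow a fixed rule that ignores the labels. Sampling probabilities can be computed to exponential accuracy in polynomial time, and we ignore this rounding.

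\begin{lemma}[Cloning a label]\label{lem:clone}
For an integer $T\ge2$, a label of known bias $\gamma$ can be converted in time polynomial in $T$ into $T$ independent labels of bias $\gamma/T$.
\end{lemma}

\begin{proof}
Encode the label as a sign $Y$ with mean $\gamma\sigma$, where the sign $\sigma$ is unknown. For $z\in\{\pm1\}^T$, let $P_\pm(z)=\prod_t(1\pm\gamma z_t/T)/2$. Output $z$ with probability
\[
\frac{P_+(z)+P_-(z)}2+\frac Y\gamma\cdot\frac{P_+(z)-P_-(z)}2 .
\]
These numbers sum to one, and their expectation over $Y$ is $P_\sigma(z)$. They are nonnegative because, with $\tanh\alpha=\gamma/T$,
\[
\frac{|P_+(z)-P_-(z)|}{P_+(z)+P_-(z)}=\Big|\tanh\Big(\alpha\sum_tz_t\Big)\Big|\le\tanh(T\alpha)\le T\tanh\alpha=\gamma .
\]
They depend on $z$ only through $\sum_tz_t$, so sampling is efficient.
\end{proof}

\begin{lemma}[Repeated selection with the same labels]\label{lem:select}
Let $E$ be a set of at most $m$ distinct pairs, with independent labels of bias $\gamma$. A \emph{block} is a set of exactly $b$ arcs on distinct pairs of $E$. Consider a process that at each step either stops or offers at most $2n$ blocks, none of which uses a pair from a previously selected block. Assume that what it does depends only on the previous selections, and that every offer contains a block with at most $f$ false arcs.

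At each step, select an offered block $B$ with probability proportional to $\exp(Y(B)/\sqrt b)$. Then the expected total number of false arcs in the selected blocks is at most
\[
\frac mb\left(f+\frac{15\sqrt b\log n}{\gamma}\right).
\]
\end{lemma}

\begin{proof}
Let $\eta=1/\sqrt b$ and $\kappa=\eta(8\log n+6)\le13\eta\log n$. If $\kappa>1$, the bound exceeds $m$. So assume $\kappa\le1$, which implies $e^{2\eta}-1\le4\eta$.

\emph{Stability.} Fix two label vectors that differ only on one pair $e$. Let $P$ and $P'$ be the resulting laws of the whole sequence $\xi$ of selections. Let $p_t(\xi)$ be the probability under $P$, given the first $t-1$ selections, that the $t$-th selected block uses $e$. Put $h(\xi)=\sum_tp_t(\xi)$.

Changing the label of $e$ multiplies the weight of a block that uses $e$ by a factor in $[e^{-2\eta},e^{2\eta}]$, and leaves other weights unchanged. So the normalizing constant at step $t$ grows by a factor of at most $1+(e^{2\eta}-1)p_t\le\exp(4\eta p_t)$. At most one selected block uses $e$, and therefore
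\[
P(\xi)\le\exp\big(2\eta+4\eta h(\xi)\big)\,P'(\xi).
\]
To bound $h$, define
\[
M_t=\mathbf 1\{e\text{ is unused after step }t\}\exp(p_1+\dots+p_t).
\]
Since $(1-p)\exp(p)\le1$, this is a nonnegative supermartingale under $P$, with $M_0=1$. Also $p_t=0$ once $e$ has been used. So if $h>2\log n+1$, then $M_t>n^2$ either just before $e$ is used or at the end of the process. By the maximal inequality, this has probability at most $n^{-2}$.

Hence $P(A)\le\exp(\kappa)P'(A)+n^{-2}$ for every set $A$ of sequences. The same holds with $P$ and $P'$ exchanged. Since $\exp(\kappa)-1\le2\kappa$,
\begin{equation}\label{eq:stable}
|P(A)-P'(A)|\le2\kappa\min\{P(A),P'(A)\}+n^{-2}.
\end{equation}

\emph{Bias of an adaptively chosen block.} A sign $Y$ and a function $\phi$ satisfy $|\operatorname{Cov}(Y,\phi(Y))|\le|\phi(1)-\phi(-1)|/2$. Fix an arc $a$ and condition on the labels of all other pairs. Applying \eqref{eq:stable} and then averaging gives
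\[
\big|\E[(Y_a-\E Y_a)\mathbf 1\{\xi\in A\}]\big|\le\kappa\Pr(\xi\in A)+n^{-2}.
\]
Let $B(\xi)$ be any set of at most $b$ arcs determined by $\xi$. It may also depend on the fixed reward $r^*$. Take $A=\{\xi:a\in B(\xi)\}$ and sum over the at most $n^2$ arcs. This gives
\begin{equation}\label{eq:bias}
\big|\E[Y(B(\xi))-\bar Y(B(\xi))]\big|\le\kappa b+1 .
\end{equation}

\emph{Comparison with the best block.} Let $B_t$ be the block selected at step $t$, and let $B_t^*$ be an offered block with the fewest false arcs. Both are empty if the process has stopped, and both are determined by $\xi$.

Given the labels and the past, $\eta$ times the mean of $Y(B_t)$ equals the logarithm of the normalizing constant minus the entropy of the selection. This is at least $\eta Y(B_t^*)-\log(2n)$. Applying \eqref{eq:mean} and \eqref{eq:bias} to both blocks gives
\[
2\gamma\,\E[\fa(B_t)-\fa(B_t^*)]\le\sqrt b\log(2n)+2(\kappa b+1)\le30\sqrt b\log n .
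\]
Finally, $\fa(B_t^*)\le f$ and there are at most $m/b$ steps.
\end{proof}

\begin{lemma}[Orienting half of the pairs]\label{lem:phase}
Let $E$ be a set of $m\ge40n$ distinct pairs. Suppose that each has three labels of known bias $\gamma$, all independent. A polynomial-time algorithm accepts a set of arcs on distinct pairs of $E$ such that, in expectation, at most $m/2$ pairs receive no arc and at most $Cn\log^2n/\gamma^2$ accepted arcs are false.
\end{lemma}

\begin{proof}
Set
\begin{equation}\label{eq:param}
k=\lfloor m/(40n)\rfloor,\qquad D=\lceil m/n\rceil,\qquad\text{so that}\quad D\le80k\quad\text{and}\quad 40nk\le m\le80nk .
\end{equation}
Step $i$ below uses only the $i$-th label of each pair, so its labels are independent of the earlier steps.

\emph{Step 1: propose arcs.} Run the process of Lemma~\ref{lem:select} with $b=k$. At each step, take the $k$-core of the graph of unused pairs, and stop if it is empty. Otherwise, for each item $u$ in the core, offer $k$ of its core edges, oriented away from $u$. The block of the worst item in the core has no false arc, so we may take $f=0$.

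Let $A$ be the union of the selected blocks. It misses at most $kn\le m/40$ pairs, and
\[
\E\fa(A)\le\frac{15m\log n}{\gamma\sqrt k}.
\]

\emph{Step 2: screen nodes.} Form the split graph of $A$ with degree bound $D$, and let
\[
\Delta=48000\,\sqrt k\log n/\gamma .
\]
Let $f_v$ be the number of false arcs at a node $v$. The estimate $\hat f_v=\frac12\sum_{a\text{ at }v}(1-Y_a/\gamma)$ is unbiased. By Hoeffding's inequality, it errs by more than $\Delta$ with probability at most $2\exp(-2\gamma^2\Delta^2/D)$. So with probability at least $1-n^{-2}$, all of the at most $4n$ estimates are within $\Delta$. The complementary event adds at most $mn^{-2}\le1$ to each expectation in the lemma, and we now work outside it.

Delete every node with $\hat f_v>2\Delta$, and call the result $H$. Each node of $H$ has at most $3\Delta$ false arcs. Each deleted node had more than $\Delta$, so at most $2D\fa(A)/\Delta$ arcs are deleted. By \eqref{eq:param}, this quantity has expectation at most $m/20$.

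\emph{Step 3: accept arcs.} Run the process of Lemma~\ref{lem:select} with $b=k^2$. At each step, take the $k$-core of the unused part of $H$, and stop if it is empty. Otherwise, offer one block for each head $v$ in the core. To form it, choose $k$ tails adjacent to $v$ in the core, and take $k$ core arcs at each of them. Accept the arcs of all selected blocks.

Consider the block of a worst head $v$ in the core. At most $3\Delta$ of its tails have a false arc to $v$, and each of these has at most $3\Delta$ false arcs. By Lemma~\ref{lem:pivot}, its other tails contribute none. So we may take $f=9\Delta^2$. The expected number of false accepted arcs is then at most
\[
\frac m{k^2}\left(9\Delta^2+\frac{15k\log n}\gamma\right)=O\!\left(\frac mk\cdot\frac{\log^2n}{\gamma^2}\right)=O\!\left(\frac{n\log^2n}{\gamma^2}\right).
\]
At most $4nk\le m/10$ arcs of $H$ remain unused. So the expected number of pairs with no accepted arc is at most $m/40+m/20+m/10+1\le m/2$.
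\end{proof}

\begin{lemma}[Orienting a dataset]\label{lem:orient}
Given any $N\ge n$ comparisons with independent labels of known bias $\gamma$, a polynomial-time algorithm assigns an arc to each of them so that the expected number of false arcs is at most $Cn\log^6N/\gamma^2$.
\end{lemma}

\begin{proof}
\emph{Distinct pairs.} First consider any set of distinct pairs. Let $J=\lceil\log_2n\rceil$, and clone each label into $3J$ labels of bias $\gamma/(3J)$ by Lemma~\ref{lem:clone}. Apply Lemma~\ref{lem:phase} up to $J$ times, each time to the pairs that still have no arc and with three unused clones. Stop early if fewer than $40n$ pairs remain. Orient the remaining pairs arbitrarily.

Let $m_j$ be the number of pairs that remain after $j$ rounds. The quantity $\E[m_j\mathbf 1\{m_j\ge40n\}]$ at least halves in each round, so $\E m_J\le40n+n^2/2^J\le41n$. The expected number of false arcs is therefore at most
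\begin{equation}\label{eq:simple}
41n+J\cdot\frac{Cn\log^2n}{(\gamma/3J)^2}=O\!\left(\frac{n\log^5n}{\gamma^2}\right).
\end{equation}

\emph{Repeated pairs.} Put a pair in class $j$ if its multiplicity lies in $[3^j,3^{j+1})$, and give it the majority of its first $3^j$ labels. For odd $t$, the bias $\phi_t(\gamma)$ of a majority of $t$ labels satisfies $\phi_t(0)=0$ and
\[
\phi_t'(\gamma)=t\binom{t-1}{(t-1)/2}2^{-(t-1)}(1-\gamma^2)^{(t-1)/2}.
\]
This derivative is nonnegative, and it is at least $c\sqrt t$ for $\gamma\le t^{-1/2}$. So the majority labels in class $j$ are independent, and they have a common known bias $\gamma_j\ge c\min\{1,3^{j/2}\gamma\}$.

If $3^j\ge2\log N/\gamma^2$, output the majority. It is false with probability at most $\exp(-3^j\gamma^2/2)\le1/N$, so these classes contribute at most one error in expectation. To each of the $O(\log N)$ other nonempty classes, apply \eqref{eq:simple} with bias $\gamma_j$. An error in class $j$ counts fewer than $3^{j+1}$ times, and over these classes
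\[
\sum_j\frac{3^{j+1}}{\gamma_j^2}\le C\sum_j\big(3^j+\gamma^{-2}\big)=O\!\left(\frac{\log N}{\gamma^2}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $d(r)$ be the number of comparisons in the dataset that a ranking $r$ misorders.

\emph{Part (a), known bias.} Let $F$ be the number of false arcs produced by Lemma~\ref{lem:orient}. Deleting them leaves an acyclic multigraph. Minimum feedback arc set has a polynomial-time approximation algorithm with ratio $O(\log n\log\log n)$ \citep{even1998}. It gives a ranking $r$ that contradicts $O(F\log^2n)$ of the arcs. Hence $d(r)=O(F\log^2n)$, and $\E\,d(r)\le Cn\log^8N/\gamma^2$.

\emph{Part (a), unknown bias.} Run this procedure with every guess $g\in\{1/N^2,2/N^2,\dots,1\}$ for the bias. Each run takes polynomial time, whatever the labels are. Among the resulting rankings $r_g$, output the one that agrees with the most labels.

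Let $g$ be the smallest guess with $g\ge\gamma$. The laws of the labels under biases $g$ and $\gamma$ are within total variation distance $1/N$. So $\E\,d(r_g)\le Cn\log^8N/\gamma^2+1$.

Let $X(r)$ be the number of labels that $r$ contradicts minus the number that $r^*$ contradicts. For fixed $r$, this is a sum of $d(r)$ independent signs of mean $\gamma$. Put $L=\log(2N\cdot n!)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ every ranking satisfies
\[
|X(r)-\gamma d(r)|\le\gamma d(r)/2+L/\gamma .
\]
On this event, $X(\hat r)\le X(r_g)$ implies $d(\hat r)\le3d(r_g)+4L/\gamma^2$. Since $d(\hat r)\le N$ always and $L=O(n\log N)$, part (a) follows.

\emph{Part (b).} For fixed $r$, the count $d(r)$ is binomial with mean $N\risk(r)$. Therefore
\[
\E\exp\big(N\risk(r)/2-d(r)\big)\le\exp\big(N\risk(r)/2-(1-1/e)N\risk(r)\big)\le1 .
\]
By Jensen's inequality, $\E\max_r\,(N\risk(r)/2-d(r))\le\log n!$. So $\E\,\risk(\hat r)\le2(\E\,d(\hat r)+n\log n)/N$. Now apply part (a) conditionally on the comparisons.

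\emph{Part (c).} Let $t=\lfloor n/2\rfloor-1\ge n/5$ and $q=\min\{1/t,\,1/(2\gamma^2N)\}$. Choose $t+1$ disjoint pairs. Give mass $q$ to each of the first $t$, and the remaining mass to the last. Orient the first $t$ pairs independently and uniformly at random. Every outcome is realized by some $r^*$.

If two orientations differ on one pair, the corresponding laws of the dataset have Hellinger affinity
\[
\Big(1-q+q\sqrt{1-\gamma^2}\Big)^N\ge1-Nq\gamma^2\ge1/2 .
\]
A test between two laws of affinity $\rho$ has average error at least $\rho^2/4$. So each of the $t$ pairs is misordered with probability at least $1/16$, and the average risk is at least $tq/16$.
\end{proof}

\section{Proofs under Interactive Feedback}\label{app:online}

Let $k$ be a positive integer. Let $H$ be a subgraph of a split graph with degree bound $D$, in which every head has at most $k/2$ false arcs. A \emph{sweep} starts from $H$ and repeats two operations.
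\begin{enumerate}
\item Delete every head that has fewer than $k$ remaining arcs, and \emph{drop} those arcs. Stop if no head remains.
\item Choose a remaining head $v$, called the \emph{pivot}, and query its remaining arcs. For every remaining tail with a true arc to $v$, \emph{collect} all its remaining arcs and delete it.
\end{enumerate}
Let $\mathcal S$ be the family of arc sets collected by sweeps, over all choices of pivots. This family depends only on $H$, $k$ and $r^*$.

\begin{lemma}[Sweeps]\label{lem:sweep}
Let $s=\lfloor4n/k\rfloor$.
\begin{enumerate}
\item[(i)] Every sweep has at most $s$ pivots, and $|\mathcal S|\le(2n+1)^s$.
\item[(ii)] Every member of $\mathcal S$ contains all but at most $2nk$ arcs of $H$.
\item[(iii)] Given a set $Q$ of false arcs of $H$, a member of $\mathcal S$ disjoint from $Q$ can be found in polynomial time with at most $(|Q|+s)D$ queries.
\end{enumerate}
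\end{lemma}

\begin{proof}
A pivot has at least $k$ remaining arcs, of which at least $k/2$ are true. So it deletes at least $k/2$ of the at most $2n$ tails. The sequence of pivots determines the sweep, which proves (i). Every arc is eventually collected or dropped, and each head drops fewer than $k$ arcs. This proves (ii).

For (iii), first query every arc that shares a tail with an arc of $Q$. During the sweep, call a head \emph{blocked} if some remaining tail has both a true arc to this head and a remaining arc in $Q$. The queries reveal which heads are blocked. By Lemma~\ref{lem:pivot}, a worst remaining head is never blocked. We can therefore always choose an unblocked pivot, and such a pivot collects no arc of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The algorithm works in phases. Let $m$ now denote the number of edges that are not yet oriented. If $m<40n$, query them all and stop. Otherwise define $k$ and $D$ by \eqref{eq:param}, and put $s=\lfloor4n/k\rfloor$ and $J=\lceil\log_2n\rceil$. Then
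\[
s\ge1,\qquad sD\le320n,\qquad sm\le320n^2 .
\]
We show that a phase orients at least half of the $m$ edges, with at most $w/J$ false arcs. There are then at most $J$ phases. The constants below are chosen so that each probabilistic assertion fails with probability at most $n^{-5}$. The algorithm halts if it exceeds its time or query budget.

\emph{Step 1: propose arcs.} Query $O(n\log n)$ independent uniform edges among the $m$. Orient all $m$ edges by a ranking consistent with the answers. By a union bound over the $n!$ rankings, at most $m/6400$ of these arcs are false.

\emph{Step 2: screen heads.} Form the split graph. At each head, query $O(\log n)$ random arcs. Since $D\le80k$, this estimates the number of false arcs at every head to within $k/8$. Delete the heads whose estimate exceeds $3k/8$, and call the result $H$. Every head of $H$ has at most $k/2$ false arcs, so Lemma~\ref{lem:sweep} applies. Every deleted head had more than $k/4$ false arcs, so at most $(4D/k)\cdot m/6400\le m/20$ arcs are deleted.

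\emph{Step 3: audit.} Let $R=\lceil8\log n\rceil$. The \emph{majority} of $S_1,\dots,S_R\in\mathcal S$ is the set of arcs that lie in at least $R/2$ of them. There are at most $|\mathcal S|^R=\exp(O(s\log^2n))$ majorities. Query each arc of $H$ independently with probability
\[
p=\min\{1,\ CsJ\log^2n/w\},
\]
and let $F$ be the set of false arcs found by these queries.

If $p<1$, a fixed set with more than $w/J$ false arcs avoids $F$ with probability at most $\exp(-Cs\log^2n)$. If $p=1$, it cannot avoid $F$. By a union bound, every majority disjoint from $F$ has at most $w/J$ false arcs. By a Chernoff bound, this step makes $O(pm+\log n)=O(n^2\log^3n/w+\log n)$ queries.

\emph{Step 4: find a majority disjoint from $F$.} If $F$ is empty, use $R$ copies of any sweep. Otherwise give each arc of $F$ weight one, and do the following for $j=1,\dots,R$.
\begin{itemize}
\item Draw a set $Q_j$ of $O(s\log n)$ independent samples from $F$, with probabilities proportional to the weights.
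\item Find $S_j\in\mathcal S$ disjoint from $Q_j$, by Lemma~\ref{lem:sweep}(iii).
\item Double the weight of every arc in $S_j\cap F$.
\end{itemize}
Since $\log|\mathcal S|=O(s\log n)$, the sample $Q_j$ meets every member of $\mathcal S$ that holds more than a tenth of the current weight. So the total weight grows by a factor of at most $1.1$ per round. It ends at most $n^2\,1.1^R<2^{R/2}$. Hence no arc of $F$ is doubled $R/2$ or more times, and the majority $S$ of $S_1,\dots,S_R$ is disjoint from $F$. This step makes $O(RsD\log n)=O(n\log^2n)$ queries.

\emph{Conclusion.} Accept the arcs of $S$. By Step 3, at most $w/J$ of them are false. An arc of $H$ outside $S$ is missing from more than half of the sets $S_j$. By Lemma~\ref{lem:sweep}(ii), there are at most $4nk\le m/10$ such arcs. So the phase leaves at most $m/20+m/10<m/2$ edges unoriented.

Each phase makes $O(n\log^2n+n^2\log^3n/w)$ queries, and summing over the phases gives the stated bound. A phase occurs only if $n\ge80$, so the total failure probability is at most $J(R+4)n^{-5}\le1/n$.
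\end{proof}

\end{document}
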